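# Linear-Time (1+ε)-Approximation in Fixed Dimension for Euclidean Bipartite Matching and for the 1-Wasserstein Distance with Polynomial Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

We study relative approximations of the 1-Wasserstein distance between two discrete distributions supported on $n$ points of $\mathbb R^d$, for fixed $d$. The known $(1+\varepsilon)$-approximation algorithms take at least $n\log n$ time, even when the spread of the points is polynomial in $n$. We give a deterministic algorithm that, for polynomial spread and arbitrary real masses, computes a $(1+\varepsilon)$-approximate transport plan in $O(n/\varepsilon^{2d+17})$ time on a real RAM with the floor function. It also returns a dual solution certifying the approximation. For arbitrary spread, given the usual quadtree operations, the only extra cost is $O(n\log n)$ time for sorting. For the Euclidean Bipartite Matching problem the algorithm returns a matching, and a Las Vegas version that uses hashing runs in $O(n/\varepsilon^{2d+17})$ expected time for any spread.

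## 1 Introduction

Let $\mu$ and $\nu$ be probability distributions with finite supports $A,B\subset\mathbb R^d$. Their 1-Wasserstein distance $\mathcal W(\mu,\nu)$ is the least cost of turning $\nu$ into $\mu$ when moving a unit of mass costs the distance it travels. For uniform distributions on sets of equal size, computing it is the Euclidean Bipartite Matching (EBM) problem.

Fast algorithms for these problems cut space into a hierarchy of cells and pay for each level. The quadtree algorithm loses a factor of $O(\log n)$ in accuracy. The higher precision algorithm of Anonymous (2023) solves a small transport instance at each cell of a shallower hierarchy, and for EBM it loses $O(\log\log n)$. Approximation schemes recover the accuracy at the price of logarithmic factors in the running time. To our knowledge, no linear-time algorithm was known to achieve even a constant factor in the plane.

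We show that, in fixed dimension and for polynomial spread, neither loss is necessary. We also solve small transport instances, but we solve each of them repeatedly and coordinate them through a much smaller instance of the same problem. The number of repetitions depends only on the accuracy.

### 1.1 Problem Definition

Throughout, $d$ is a constant, $O(\cdot)$ hides factors depending on $d$, and $0<\varepsilon\le1$. We write $\|p-q\|$ for Euclidean distance and $\mathbf 1_p$ for a unit mass at $p$. The *spread* of a point set is the ratio of its largest to its smallest nonzero distance.

A vector $x\in\mathbb R^X$ on a finite set $X$ is *balanced* if its entries sum to zero. A *flow* $f$ is a list of arcs $(p,q)$ with amounts $f(p,q)\ge0$. It *routes* $x$ if $\sum f(p,q)(\mathbf 1_p-\mathbf 1_q)=x$, and its cost is $w(f)=\sum f(p,q)\|p-q\|$. A *transport plan* is a flow in which no point both sends and receives. A *potential* is a 1-Lipschitz function on $X$. By the triangle inequality and Kantorovich duality, the cheapest flow and the cheapest plan routing $x$ both cost
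$$\mathcal W(x)=\max\{\langle\phi,x\rangle:\phi\text{ is a potential}\}.$$
This is a norm on balanced vectors. Mass shared by $\mu$ and $\nu$ stays in place, so $\mathcal W(\mu,\nu)=\mathcal W(\nu-\mu)$.

We use the unit-cost real RAM with the floor function. "Polynomial spread" means that a bound $n^{O(1)}$ on the spread is given. Our deterministic bound for arbitrary spread also uses two customary *quadtree operations* at unit cost: rounding a number to a power of two, and finding the smallest dyadic cube containing two points. Our randomized bound instead assumes that grid cells can be hashed in constant expected time. Some non-algebraic operation is needed for a linear bound on EBM, since any relative approximation decides set equality, which takes $\Omega(n\log n)$ steps in an algebraic computation tree (Ben-Or (1983)).

### 1.2 Related Work

**Hierarchical Approximations:** Agarwal & Varadarajan (2004) compute an $O(\log(1/\delta))$-approximate matching in $O(n^{1+\delta})$ time. Indyk (2007) estimates the matching cost within a constant factor in $n\log^{O(1)}n$ time. Anonymous (2023) runs an additive approximation algorithm at each cell of such a hierarchy and obtains additive and relative guarantees together.

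**Approximation Schemes:** Raghvendra & Agarwal (2020) gave a Monte Carlo scheme for EBM with running time $n\,\mathrm{poly}(\log n,1/\varepsilon)$, and Agarwal et al. (2022) gave a deterministic one. For general masses, Andoni et al. (2014) approximate the cost in $n^{1+o(1)}$ time. Khesin et al. (2019) compute a plan in near-linear time for polynomial spread, using the boosting method of Sherman (2017); see also Zuzic (2021). The two best previous bounds are:

- $n\varepsilon^{-O(d)}\log n\,(\log\log n)^{O(d)}$, Monte Carlo, for polynomial spread (Agarwal et al. (2024));
- $O(n\varepsilon^{-(d+2)}\log^5n\log\log n)$, deterministic, for arbitrary spread (Fox & Lu (2023)).

For the Euclidean traveling salesman problem, a linear-time scheme is known (Bartal & Gottlieb (2013)).

### 1.3 Our Results

**Theorem 1.1.** *Fix $d$. Let $\mu$ and $\nu$ be distributions with arbitrary real masses, supported on $n$ points of $\mathbb R^d$ in total. A deterministic algorithm computes a transport plan $\sigma$ with at most $n$ arcs and a potential $\phi$ such that*
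$$w(\sigma)\le(1+\varepsilon)\langle\phi,\nu-\mu\rangle\le(1+\varepsilon)\,\mathcal W(\mu,\nu).$$
*It takes $O(n/\varepsilon^{2d+17})$ time if the spread is polynomial. For arbitrary spread, given the quadtree operations, it takes $O(n\log n+n/\varepsilon^{2d+17})$ time.*

**Theorem 1.2.** *Fix $d$, and let $A,B\subset\mathbb R^d$ have $n$ points each. A perfect matching of cost at most $1+\varepsilon$ times the optimum can be computed deterministically under the assumptions and within the bounds of Theorem 1.1. Given constant expected time hashing, a Las Vegas algorithm computes one in $O(n/\varepsilon^{2d+17})$ expected time for any spread.*

**Overview of the Algorithm:** We cover the input by overlapping *pieces* of $O(r)$ points and divide the mass of each point among its pieces. We also select about $n/(r\varepsilon^{d})$ input points as *portals*. Each piece moves its mass to its portals, and the resulting instance on the portals is solved recursively. The dual solution of that instance tells each piece how to revise the masses it puts on its portals.

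We prove that $O(\varepsilon^{-4}\log r)$ rounds of revision suffice. When $r$ is a large enough power of $1/\varepsilon$, all the recursive instances together are much smaller than the input. We can therefore halve the allowed error at each level and still do geometrically less work there.

**Technical Challenge:** Earlier boosting algorithms run multiplicative weights over all edges of a spanner, which puts a factor $\log n$ in the number of rounds. We run a separate copy in each piece. This requires knowing in advance how large a revision each piece may need, and these budgets must sum to $O(\mathcal W(\mu,\nu)/\varepsilon)$. We show that a multiple of the cheapest cost of clearing a piece onto its own portals is a valid budget.

**Improvements for EBM:** The recursion produces a fractional flow, and the standard conversion of a flow to a matching takes $O(n\log n)$ time. We reuse our partition to cancel cycles locally, which makes this step linear as well.

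**Origins of the Tools:** The recursion has the shape of multigrid and of the planar Laplacian solver of Koutis & Miller (2007). Portals come from Arora (1998), and Andoni et al. (2014) use a similar interface for transport. Ordered random thresholds follow Calinescu et al. (2005), and gluing Lipschitz functions along a random partition follows Lee & Naor (2005). Shifted Z-orders are used as in Chan (2002). Our thin graphs are a variant of the lanky graphs of Le & Than (2022). Lemma 4.1 adapts the method of Har-Peled & Raichel (2015).

**Limitations:** The running time is exponential in $d$, and our exponent of $1/\varepsilon$ is larger than that of Fox & Lu (2023). The constants are large and we report no experiments. The proofs use the triangle inequality and do not cover squared distances.

## 2 Preliminaries

We scale the input into $[0,1)^d$. We write $|p-q|$ for $\ell_\infty$ distance and $\operatorname{dist}(p,Q)$ for $\ell_\infty$ distance to a set.

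A *cell* is a cube $Q=2^k(z+[0,1)^d)$ with $k\in\mathbb Z$ and $z\in\mathbb Z_{\ge0}^d$. Its side length is $\ell_Q$. The *core* of $Q$ is the set of points with $\operatorname{dist}(p,Q)\le\ell_Q$. The *block* of $Q$ is the union of the at most $5^d$ cells of side $\ell_Q$ lying at most two positions from $Q$ in every coordinate. It contains every input point at distance less than $2\ell_Q$ from $Q$, and no point at distance more than $2\ell_Q$.

**Sorting:** The *Z-order* is the depth-first order of the infinite quadtree, and every cell is an interval in it. A *Z-sort* puts a list of points and cells in this order, with each cell preceding its contents. One scan then removes duplicates and finds the *nesting forest*, in which the parent of an item is the smallest other listed cell containing it.

Our algorithm performs $O(\log n)$ Z-sorts on $O(n)$ items altogether. With the quadtree operations these take $O(n\log n)$ time.

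For polynomial spread they take $O(n)$ time. We may assume $\varepsilon\ge1/n$, since otherwise the exact solver below is fast enough. Rounding the input to $O(\log n)$ bits then changes every distance by an arbitrarily small constant multiple of $\varepsilon$ in relative terms, so plans and rescaled potentials transfer back. All cells that we use also have $O(\log n)$-bit descriptions. Z-order keys and quadtree operations take constant time using tables of size $O(\sqrt n)$, and radix sort handles $m$ items in $O(m+\sqrt n)$ time.

**Shifts:** We use the standard one-third trick.

> **(S)** For distinct $p,q\in[0,1)^d$, there is $v\in\{0,1/3\}^d$ such that $p+v$ and $q+v$ lie in a cell of side at most $6|p-q|$.

Indeed, take the power of two $s\in(3|p-q|,6|p-q|]$. If $s\ge1$, use $v=0$. Otherwise the sets $s\mathbb Z$ and $s\mathbb Z-1/3$ are at distance $s/3$, so in each coordinate the interval between $p$ and $q$ misses one of them. For inputs with $b$ bits, $1/3$ may be truncated to $b$ bits.

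**Small instances:** For a balanced vector on $k$ points, the algorithm of Orlin (1993) finds an optimal flow and an optimal potential in $O(k^3\log k)$ time. By cancelling cycles within the same bound, we may assume that the flow has fewer than $k$ arcs. A $\lambda$-Lipschitz function $h$ on a subset of the points extends to all of them, with the same constant, by $p\mapsto\min_a(h(a)+\lambda\|p-a\|)$.

### 2.1 Partitioning into Small Pieces

Let $X\subset[0,1)^d$ have $m$ points, and let $1\le r\le m$ be an integer. Call every $r$-th point of $X$ in Z-order a *site*, and let $S$ be the set of sites.

For each $v\in\{0,1/3\}^d$, consider each pair of sites that are consecutive in the Z-order of $S+v$. Let $s$ be the side of the smallest cell containing both shifted sites. *Mark* the cell of side $4s$ that contains the first site, unshifted. Also mark $[0,1)^d$. Every marked cell contains a site.

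Order the marked cells by increasing side, breaking ties by Z-order. The *piece* $X_Q$ of a marked cell $Q$ consists of the points of $X$ that lie in the block of $Q$ and in the core of no earlier marked cell. Let $\mathcal L(p)=\{Q:p\in X_Q\}$. The last cell of $\mathcal L(p)$ has $p$ in its core.

**Lemma 2.1.** *The pieces can be computed in $O(m)$ time plus $O(1)$ Z-sorts of $O(m)$ items. Moreover:*

1. *There are $O(m/r)$ marked cells, and each piece has $O(r)$ points.*
2. *A set of $\ell_\infty$ diameter at most $s$ meets $O(1)$ pieces $X_Q$ with $\ell_Q\ge s$. In particular, $|\mathcal L(p)|=O(1)$.*

The proof is in Appendix A.1. For a marked cell $Q$, define
$$u_Q(p)=\max\{0,\min\{1,\,2-\operatorname{dist}(p,Q)/\ell_Q\}\}.$$
Given thresholds $\theta_Q\in[0,1)$, let $P(p)$ be the first marked cell $Q$ with $u_Q(p)>\theta_Q$. Then $P(p)\in\mathcal L(p)$. Say that $Q$ *splits $p$ from $q$* if
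$$p\in X_Q\quad\text{and}\quad u_Q(q)\le\theta_Q<u_Q(p).$$
If $P(p)\ne P(q)$, then the earlier of these two cells splits one of the points from the other.

Probabilities below refer to independent uniform thresholds. Since $u_Q$ is $(1/\ell_Q)$-Lipschitz with values in $[0,1]$,
$$\Pr[Q\text{ splits }p\text{ from }q]\le\frac{|p-q|}{\max\{\ell_Q,|p-q|\}}.\tag{1}$$
The algorithm never samples the thresholds. It uses the numbers $\chi_Q(p)=\Pr[P(p)=Q]$, which sum to one over $Q\in\mathcal L(p)$. For such $Q$, the value $\chi_Q(p)$ is $u_Q(p)$ times the product of $1-u_{Q'}(p)$ over the earlier $Q'\in\mathcal L(p)$. It is computed in constant time.

### 2.2 Selecting the Portals

We assign two portals $\pi_1(p),\pi_2(p)\in X$ to each point $p$, and let $Y$ be the set of all portals. The *detour* of a pair is
$$D(p,q)=\min_{j,k\in\{1,2\}}\big(\|p-\pi_j(p)\|+\|\pi_j(p)-\pi_k(q)\|+\|\pi_k(q)-q\|\big)-\|p-q\|.$$

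**Lemma 2.2.** *Let $0<\eta\le1/2$ and $1/\eta\le r\le m$. Within the time bound of Lemma 2.1, one can choose portals so that $|Y|=O(\eta^{-d}\log(1/\eta)\,m/r)$ and, for all $p,q\in X$,*
$$\Pr[P(p)\ne P(q)]\cdot D(p,q)\le\eta\|p-q\|.$$

The proof is in Appendix A.2. The first portal is a net point close to $p$. The second is an approximately nearest site. It serves points in a wide, sparsely occupied ring around a cluster, where a net would be too large.

## 3 A (1+ε)-Approximation Algorithm for the 1-Wasserstein Problem

This section proves Theorem 1.1.

**Hierarchical Partitioning:** Let $\eta_0=c\varepsilon$, where $c>0$ is a sufficiently small constant depending on $d$. Set
$$\eta_i=2^{-i}\eta_0,\qquad r_i=\lceil\eta_i^{-(d+6)}\rceil.$$
Start with $X^{(0)}=A\cup B$, and write $n_i=|X^{(i)}|$. If $n_i\le r_i$, then $i$ is the last level. Otherwise apply Lemmas 2.1 and 2.2 to $X^{(i)}$ with parameters $r_i$ and $\eta_i$, and let $X^{(i+1)}$ be the set of portals. The hierarchy is built once and does not depend on the masses.

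**Computing an approximate 1-Wasserstein distance:** The procedure $\mathrm{Solve}_i(x)$ takes a balanced vector $x$ on $X^{(i)}$ and returns a potential. At the last level it calls the exact solver.

At any other level, write $\eta=\eta_i$ and $r=r_i$. For each nonempty piece, let
$$Y_Q=\pi_1(X_Q)\cup\pi_2(X_Q),\qquad V_Q=X_Q\cup Y_Q.$$
By Lemma 2.1, $|V_Q|=O(r)$ and $\sum_Q|V_Q|=O(n_i)$. Sums over $Q$ range over the nonempty pieces.

*1 - Clearing each piece:* Let $\chi_Qx$ denote the pointwise product. Among the vectors $y_Q$ supported on $Y_Q$ with the same total mass as $\chi_Qx$, find one minimizing $\mathcal W(\chi_Qx-y_Q)$. This is a minimum-cost flow problem on $V_Q$ with $Y_Q$ contracted to one node, and Orlin's algorithm solves it. Put
$$z_Q=\chi_Qx-y_Q,\qquad c_Q=\mathcal W(z_Q),\qquad y=\sum_Qy_Q.$$
A *revision* $g$ consists of a balanced vector $g_Q$ on each $Y_Q$. Its cost is the convex function
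$$\Phi(g)=\sum_Q\mathcal W(z_Q-g_Q)+\mathcal W\Big(y+\sum_Qg_Q\Big).$$
The arguments of $\mathcal W$ in this expression sum to $x$, and each $c_Q$ is a minimum. Hence, for every revision,
$$\Phi(g)\ge\mathcal W(x)\qquad\text{and}\qquad\Phi(g)\ge\sum_Qc_Q.\tag{2}$$

*2 - Revising the masses on the portals:* For each piece, let
$$E_Q=\{0\}\cup\Big\{\frac{\mathbf 1_a-\mathbf 1_b}{\|a-b\|}:a,b\in Y_Q,\ a\ne b\Big\},$$
and give each element of $E_Q$ weight one. Choose an integer $T=T_i=O(\eta^{-4}\log r)$ with $T\ge2$ and $T\ge64\eta^{-4}\ln|E_Q|$ for all $Q$. For $t=1,\dots,T$:

- Let $g_Q^t$ be $2c_Q/\eta$ times the weighted average of $E_Q$.
- Compute an optimal potential $\psi_Q^t$ on $V_Q$ for $z_Q-g_Q^t$.
- Compute $\phi^t=\mathrm{Solve}_{i+1}(y+\sum_Qg_Q^t)$.
- Multiply the weight of each $e\in E_Q$ by $1-\frac{\eta^2}{16}\langle\phi^t-\psi_Q^t,e\rangle$.

Let $\bar g_Q$, $\bar\psi_Q$ and $\bar\phi$ be the averages over the $T$ rounds.

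*3 - Gluing the potentials:* Let $\lambda_Q$ be the Lipschitz constant of $\bar\phi-\bar\psi_Q$ on $Y_Q$. Define $\psi_Q$ on $V_Q$ as follows.

- If $\lambda_Q\le\eta$, add to $\bar\psi_Q$ a $\lambda_Q$-Lipschitz extension of $(\bar\phi-\bar\psi_Q)|_{Y_Q}$.
- Otherwise, take a 1-Lipschitz extension of $\bar\phi|_{Y_Q}$.

In both cases $\psi_Q$ is $(1+\eta)$-Lipschitz and agrees with $\bar\phi$ on $Y_Q$. Return
$$\psi=\frac1{(1+\eta)^2}\sum_Q\chi_Q\psi_Q.$$

The potential $\phi$ of Theorem 1.1 is $\mathrm{Solve}_0(\nu-\mu)$.

**Retrieving an approximate transport plan:** Set $x_0=\nu-\mu$. For each level $i$ before the last, run $\mathrm{Solve}_i(x_i)$, output an optimal flow for each vector $z_Q-\bar g_Q$, and set $x_{i+1}=y+\sum_Q\bar g_Q$. At the last level, output an optimal flow for $x_i$. The union $f$ of these flows routes $x_0$ and has $O(\sum_in_i)$ arcs. We convert it to a plan with the following lemma, proved in Appendix B.

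**Lemma 3.1.** *Let $f$ be a flow with $O(n)$ arcs on $n$ points that routes $x$, and let $0<\delta\le1/2$. One can compute a transport plan for $x$ with at most $n$ arcs and cost at most $(1+\delta)w(f)$. This takes $O(n\log(1/\delta))$ time plus $O(\log n)$ Z-sorts of $O(n)$ items altogether. If $x$ is integral, so is the plan.*

**Efficiency:** By Lemma 2.2 and the choice of $r_i$,
$$T_i\,n_{i+1}=O\big(\eta_i^2\log^2(1/\eta_i)\big)\,n_i\le\eta_0n_i,$$
provided $c$ is small enough. Thus the sizes $n_i$ decrease geometrically. Building the hierarchy takes $O(n)$ time apart from sorting, and $f$ has $O(n)$ arcs.

One call at level $0$ generates $N_i=T_0\cdots T_{i-1}$ calls at level $i$, and the inequality above gives $N_in_i\le\eta_0^in$. Retrieval starts one call at each level. Since every $T_j\ge2$, there are at most $2N_i$ calls at level $i$ in all.

Apart from its recursive calls, a call at level $i$ takes time
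$$O\Big(T_i\sum_Q|V_Q|^3\log r_i\Big)=O(T_in_ir_i^2\log r_i)=O\big(n_i\eta_i^{-(2d+17)}\big).$$
The final bound also covers the last level, where $n_i\le r_i$. For $c\le2^{-(2d+18)}$, the total is
$$O\Big(n\,\eta_0^{-(2d+17)}\sum_{i\ge0}\big(2^{2d+17}\eta_0\big)^i\Big)=O(n/\varepsilon^{2d+17}).$$
Adding Lemma 3.1 and the cost of sorting gives the running times in Theorem 1.1.

**Quality of Approximation:** One inequality controls both the potential and the flow.

**Lemma 3.2.** *Suppose that, on every input $x'$, $\mathrm{Solve}_{i+1}$ returns a potential of value at least $(1-\delta)\mathcal W(x')$, where $0\le\delta\le1/2$. Then the function $\psi$ returned by $\mathrm{Solve}_i(x)$ is a potential, and*
$$\langle\psi,x\rangle\ge(1-\delta-3\eta)\,\Phi(\bar g).$$

*Proof.* We first check the Lipschitz condition. Fix $p$, $q$ and a choice of thresholds, and let $Q=P(p)$ and $R=P(q)$. If $Q=R$, then $\psi_Q(p)-\psi_R(q)\le(1+\eta)\|p-q\|$. Otherwise, let $p'\in Y_Q$ and $q'\in Y_R$ be the portals attaining $D(p,q)$. Then
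$$\begin{aligned}\psi_Q(p)-\psi_R(q)&=[\psi_Q(p)-\psi_Q(p')]+[\bar\phi(p')-\bar\phi(q')]+[\psi_R(q')-\psi_R(q)]\\&\le(1+\eta)\big(\|p-q\|+D(p,q)\big).\end{aligned}$$
The expectation of $\psi_{P(p)}(p)$ is $(1+\eta)^2\psi(p)$. Taking expectations and applying Lemma 2.2 gives $\psi(p)-\psi(q)\le\|p-q\|$.

We now bound the value of $\psi$. In each round, the guarantees on $\psi_Q^t$ and $\phi^t$ give
$$(1-\delta)\Phi(g^t)\le\langle\phi^t,y\rangle+\sum_Q\langle\psi_Q^t,z_Q\rangle+\sum_Q\langle\phi^t-\psi_Q^t,g_Q^t\rangle.\tag{3}$$

We use the following multiplicative weights bound (Arora et al. (2012), Theorem 2.1). Suppose that $N$ experts have losses in $[-1,1]$, and that each weight is multiplied by $1-\beta\cdot\text{loss}$ in each round, where $0<\beta\le1/2$. Then the weighted loss, averaged over $T$ rounds, exceeds the average loss of the best expert by at most $\beta+\ln N/(\beta T)$.

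Apply this in piece $Q$ with losses $\frac12\langle\phi^t-\psi_Q^t,e\rangle$ and $\beta=\eta^2/8$. The excess is at most $\eta^2/4$, and the best expert has average loss $-\lambda_Q/2$. Multiplying by $4c_Q/\eta$ gives
$$\frac1T\sum_t\langle\phi^t-\psi_Q^t,g_Q^t\rangle\le-\frac{2\lambda_Qc_Q}{\eta}+\eta c_Q.$$
Average (3) over $t$, and use the convexity of $\Phi$ and the second part of (2). This yields
$$(1-\delta-\eta)\Phi(\bar g)\le\langle\bar\phi,y\rangle+\sum_Q\Big(\langle\bar\psi_Q,z_Q\rangle-\frac{2\lambda_Qc_Q}{\eta}\Big).\tag{4}$$

The function $\bar\psi_Q-\psi_Q$ is $\lambda_Q$-Lipschitz when $\lambda_Q\le\eta$, and 2-Lipschitz when $\lambda_Q>\eta$. In both cases it is $(2\lambda_Q/\eta)$-Lipschitz. Since $\mathcal W(z_Q)=c_Q$, the term for $Q$ in (4) is at most $\langle\psi_Q,z_Q\rangle$. Also $\langle\bar\phi,y_Q\rangle=\langle\psi_Q,y_Q\rangle$, because $y_Q$ is supported on $Y_Q$. Therefore
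$$(1-\delta-\eta)\Phi(\bar g)\le\sum_Q\langle\psi_Q,y_Q+z_Q\rangle=\sum_Q\langle\psi_Q,\chi_Qx\rangle=(1+\eta)^2\langle\psi,x\rangle.$$
The lemma follows from $(1+\eta)^{-2}\ge1-2\eta$. ∎

We have $6\eta_{i+1}+3\eta_i=6\eta_i$. By Lemma 3.2, (2) and induction from the last level, $\mathrm{Solve}_i(x)$ returns a potential of value at least $(1-6\eta_i)\mathcal W(x)$. No potential has value above $\mathcal W(x)$, so the lemma also gives $\Phi(\bar g)\le\mathcal W(x)/(1-6\eta_i)$.

During retrieval, the cost of the flows output at level $i$, plus $\mathcal W(x_{i+1})$, equals $\Phi(\bar g)$. Hence
$$w(f)\le\mathcal W(x_0)\prod_i\frac1{1-6\eta_i}\le\frac{\mathcal W(x_0)}{1-12\eta_0}\le\frac{\langle\phi,x_0\rangle}{1-18\eta_0}.$$
Applying Lemma 3.1 with $\delta=\eta_0$ completes the proof of Theorem 1.1.

## 4 A (1+ε)-Approximation Algorithm for the EBM Problem

Let $x=\sum_{b\in B}\mathbf 1_b-\sum_{a\in A}\mathbf 1_a$, so that $\mathcal W(x)$ is the length of an optimal matching. Coincident points of $A$ and $B$ are matched to each other, and we may assume $x\ne0$. By Lemma 3.1, the algorithm of Section 3 returns an integral plan for $x$, which is a perfect matching. This proves the deterministic part of Theorem 1.2. For the Las Vegas bound we reduce to polynomial spread.

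**Input Transformation:** For $s>0$, consider the nonempty cubes of a grid of side $s$, and join two of them if they touch. The points in a connected component form an *$s$-cluster*. With hashing, the clusters are found in linear expected time. Each has diameter $O(ns)$, and points in different clusters are more than $s$ apart in $\ell_\infty$ distance.

Consequently, every balanced integral vector $x'$ with $\sum_p|x'(p)|\le2n$ has the following property.

> **(C)** If some $s$-cluster of the support has nonzero total mass, then $\mathcal W(x')\ge s$. Otherwise $\mathcal W(x')=O(n^2s)$.

**Lemma 4.1.** *In $O(n)$ expected time one can compute numbers $0<L\le\mathcal W(x)\le U$ with $U=O(n^6L)$.*

The proof is in Appendix C. An optimal matching has no edge between different $4U$-clusters. Translate these clusters so that they lie along the first coordinate axis with gaps of $4U$. The optimal cost does not change, and the diameter becomes $O(n^2U)$.

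Next, round the points to a grid whose spacing is a small constant times $\varepsilon L/n$. This changes the cost of every matching by at most $\varepsilon L/4$. Since we may assume $\varepsilon\ge1/n$, the new instance has polynomial spread.

**Computing an approximate matching:** Run the deterministic algorithm on the new instance with accuracy $\varepsilon/4$. On the translated points, the resulting matching costs at most
$$(1+\varepsilon/4)\big(\mathcal W(x)+\varepsilon L/4\big)+\varepsilon L/4\le(1+\varepsilon)\mathcal W(x)\le2U.$$
It therefore has no edge between clusters, and it has the same cost on the original points. This proves Theorem 1.2.

## A Missing Details of Section 2

Both proofs rely on the following property of the marked cells.

**Lemma A.1.** *For distinct sites $a$ and $b$, there is a marked cell $Q$ with $4|a-b|\le\ell_Q\le24|a-b|$ and $\operatorname{dist}(a,Q)\le\ell_Q/4$. Its core contains every point $p$ with $|p-a|\le3|a-b|$.*

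*Proof.* Choose $v$ by (S). The smallest cell $R$ containing $a+v$ and $b+v$ has side $s\in[|a-b|,6|a-b|]$. The shifted sites in $R$ are consecutive in Z-order and do not all lie in one child of $R$. So $R$ is the smallest cell containing some consecutive pair. The cell marked for that pair has side $4s$ and contains a site within distance $s$ of $a$. The last claim follows from $3|a-b|+s\le4s$. ∎

### A.1 Proof of Lemma 2.1

*Part 1.* At most $2^d|S|+1$ cells are marked. To bound $|X_Q|$, note that an interval of the Z-order with no site contains fewer than $r$ points of $X$. Divide the block of $Q$ into $O(1)$ cells $R$ of side $\ell_Q/32$. If $R$ has at most one site, it has at most $2r$ points.

Otherwise, let $a,b$ be a farthest pair of sites in $R$, and put $s=|a-b|\le\ell_Q/32$. The cell given by Lemma A.1 has side less than $\ell_Q$, so it precedes $Q$. Hence $X_Q$ has no point within distance $3s$ of $a$.

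Cover the sites of $R$ by $O(1)$ cells with side in $(s/2,s]$, each containing one of these sites. These cells lie within distance $2s$ of $a$, so they miss $X_Q$. The rest of $R$ consists of $O(1)$ intervals of the Z-order with no site. Thus $|R\cap X_Q|=O(r)$.

*Part 2.* List the cells in question as $Q_1,\dots,Q_k$ in the order of the marked cells, with sides $\ell_1\le\dots\le\ell_k$. Let $p$ be a point of the given set that lies in $X_{Q_k}$. For every $j$,
$$\operatorname{dist}(p,Q_j)\le2\ell_j+s\le3\ell_j.$$
So each side length occurs $O(1)$ times in the list, and $O(1)$ of the cells have side less than $16\ell_1$.

Suppose that some $j<k$ has $\ell_j\ge16\ell_1$, and take the first such $j$. Choose sites $a\in Q_1$ and $b\in Q_j$. Since $p$ is outside the core of $Q_j$,
$$|p-a|\le4\ell_1\le\ell_j/4,\qquad\ell_j<|p-b|\le4\ell_j.$$
Thus $3\ell_j/4\le|a-b|\le5\ell_j$. By Lemma A.1, $p$ lies in the core of a marked cell of side at most $120\ell_j$. That cell cannot precede $Q_k$, so $\ell_k\le120\ell_j$. The cells $Q_j,\dots,Q_k$ therefore have $O(1)$ different sides, and $k=O(1)$.

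*Computation.* The sites and marked cells are obtained from $O(1)$ Z-sorts. Build the nesting forest of $X$ and of all the cells that make up blocks of marked cells. At each such cell, store the at most $5^d$ marked cells of the same side whose block contains it. To find $\mathcal L(p)$, walk upward from $p$ and read the stored cells in order, until one has $p$ in its core. Every step adds a member of $\mathcal L(p)$, so the walk takes constant time. ∎

### A.2 Proof of Lemma 2.2

Let $\tau\le1/8$ be a power of two with $\tau=\Theta(\eta)$. The constant is fixed at the end.

*Construction.* Let $\mathcal F$ consist of each marked cell $Q$ together with the cells containing it that have side at most $\ell_Q/\tau$. Then $|\mathcal F|=O((m/r)\log(1/\eta))=O(m)$. Let $\rho(p)$ be the smallest side of a cell of $\mathcal F$ whose block contains $p$. One nesting forest gives all the values $\rho(p)$.

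Associate with $p$ the cell of side $\tau\rho(p)$ that contains it. Group together the points with the same associated cell, and let $\pi_1(p)$ be a fixed member of the group of $p$. There are at most $(5/\tau)^d|\mathcal F|$ groups, and
$$|p-\pi_1(p)|\le\tau\rho(p).$$

If $p$ is a site, let $\pi_2(p)=p$. Otherwise, consider the sites immediately before and after $p$ in each of the $2^d$ shifted Z-orders, and let $\pi_2(p)$ be the one closest to $p$. A cell containing the shifts of $p$ and of its nearest site also contains the shift of one of these candidates. By (S),
$$|p-\pi_2(p)|\le6\operatorname{dist}(p,S).$$
The bounds on $|Y|$ and on the running time follow.

*Detours.* If $Q$ is marked and $\operatorname{dist}(q,Q)\le\ell_Q/\tau$, then
$$\rho(q)\le2\max\{\ell_Q,\operatorname{dist}(q,Q)\}.\tag{5}$$
Indeed, the smallest cell that contains $Q$ and has side at least this maximum belongs to $\mathcal F$, and its block contains $q$.

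Let $p\in X_Q$ and $q\in X$, and put $M=\max\{\ell_Q,|p-q|\}$. We claim that
$$D(p,q)=O(\tau M).\tag{6}$$
Since $\rho(p)\le\ell_Q$, we have $|p-\pi_1(p)|\le\tau M$. If $\rho(q)\le700M$, the route through $\pi_1(p)$ and $\pi_1(q)$ proves (6).

Assume now that $\rho(q)>700M$. Since $\operatorname{dist}(q,Q)\le3M$, inequality (5) forces $\operatorname{dist}(q,Q)>\ell_Q/\tau$. It follows that $M=|p-q|$ and $\ell_Q\le2\tau M$. Let $a$ be a site in $Q$, and let $b=\pi_2(q)$. Then
$$|a-p|\le6\tau M,\qquad|a-q|\le2M,\qquad|a-b|\le14M.$$

Suppose that $|a-b|\ge\tau M$. Lemma A.1 gives a marked cell $R$ with $4\tau M\le\ell_R\le336M$ and
$$\operatorname{dist}(q,R)\le2M+\ell_R/4\le\min\{86M,\ \ell_R/\tau\}.$$
By (5), $\rho(q)\le672M$, a contradiction. Hence $|b-p|\le7\tau M$, and the route $p,\pi_1(p),b,q$ proves (6).

By (1) and (6), for each $Q\in\mathcal L(p)$,
$$\Pr[Q\text{ splits }p\text{ from }q]\cdot D(p,q)=O(\tau)\|p-q\|.$$
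The same holds with $p$ and $q$ exchanged. Summing over the $O(1)$ cells of $\mathcal L(p)$ and $\mathcal L(q)$, and taking $\tau/\eta$ small enough, proves the lemma. ∎

## B Missing Details of Section 3

We prove Lemma 3.1 by moving the flow to a graph with few long edges near any location, removing its cycles, and reading off a plan from the remaining forest.

Consider a loopless multigraph whose vertices are distinct points of $[0,1)^d$. Call it *$\lambda$-thin* if, for every axis-parallel cube of any side $s>0$, at most $\lambda$ edges of $\ell_\infty$ length at least $s$ have an endpoint in the cube. Every vertex of such a graph has degree at most $\lambda$.

### B.1 Moving the Flow to a Thin Graph

**Lemma B.1.** *In $O(n)$ time plus $O(1)$ Z-sorts of $O(n)$ items, $f$ can be replaced by a flow that routes $x$, costs at most $(1+\delta)w(f)$, and lies on an $O(\delta^{-2d})$-thin graph with $O(n)$ edges.*

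*Proof.* Let $\tau$ be a small constant times $\delta$. For each arc $(p,q)$, take the power of two in $(\tau|p-q|/2,\tau|p-q|]$. List the two cells of that side containing $p$ and $q$, and join them by a *cross edge*.

Z-sort these cells together with the input points, and add the smallest cell containing each pair of consecutive distinct items. The nesting forest is now a compressed quadtree. It contains the smallest cell enclosing any two of its nodes, so each node has at most $2^d$ children. Place each cell at its center.

Reroute each arc $(p,q)$ up the tree from $p$, along its cross edge, and down the tree to $q$. The sides of the cells along each tree path decrease geometrically, so the route has length $(1+O(\tau))\|p-q\|$. Merge parallel cross edges by a radix sort on node numbers. One bottom-up pass finds the net flow on each tree edge from flow conservation. Finally, identify a center with an input point if they coincide, and drop loops.

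To prove thinness, fix a cube $Z$ of side $s$. For a power of two $\ell$, the centers of the cells of side at least $\ell$ are distinct points of $(\ell/2)\mathbb Z^d$.

A cross edge of length at least $s$ joins cells of side $\Omega(\tau s)$. The cube $Z$ contains $O(\tau^{-d})$ centers of such cells, and each cell has $O(\tau^{-d})$ cross edges.

A tree edge of length at least $s$ has a parent of side at least $2s$. Only $O(1)$ such edges have the parent's center in $Z$, or have a child of side at least $s$ centered in $Z$. In the remaining case, the child lies in one of the $O(1)$ cells with side in $(s/2,s]$ that meet $Z$. No two such children share one of these cells, since their least common ancestor would give one of them a parent of side at most $s$. Hence $O(1)$ tree edges are counted. ∎

### B.2 Removing Cycles

We state this step in a form that is preserved when paths are contracted. Each edge $e$ has a reference direction, a *price* per unit pushed in that direction, and a closed interval $I_e\ni0$ of amounts that may be pushed. The edge is *exhausted* if the total amount pushed is an endpoint of $I_e$. We assume:

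> **(P)** If an unlimited amount can be pushed around a cycle in some direction, then that direction has positive price.

For the flow of Lemma B.1, direct each edge along its net flow $f_e$, let its price be its length, and set $I_e=[-f_e,\infty)$. Then (P) holds, and an exhausted edge carries no flow.

**Lemma B.2.** *Let $G$ be a $\lambda$-thin graph with $m$ edges that satisfies (P), where $\lambda\ge2$. One can find a circulation of nonpositive price that respects the intervals and whose unexhausted edges form a forest. This takes $O(m\log\lambda)$ time plus $O(\log m)$ Z-sorts of $O(m)$ items altogether.*

*Proof.* Recall the usual procedure. Insert the edges one at a time into a forest. When an edge closes a cycle, push in a direction of nonpositive price until some edge is exhausted, and remove that edge permanently. Property (P) guarantees that such an edge exists. With dynamic trees (Sleator & Tarjan (1983)), this takes $O(\log k)$ time per edge on a graph with $k$ vertices.

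Discard isolated vertices, and let $r=\lceil C\lambda\rceil$ for a large constant $C$. If fewer than $r$ vertices remain, use the usual procedure. Otherwise apply Lemma 2.1 to the vertices.

*Choosing a partition.* For each marked cell $Q$, choose $\theta_Q$ to minimize the number of edges in which $Q$ splits one endpoint from the other. Only $O(\lambda r)$ edges touch $X_Q$. Sorting their values of $u_Q$ finds all the best thresholds in $O(m\log\lambda)$ total time.

Each minimum is at most the expectation under a uniform threshold. Fix a small constant $\gamma>0$. By (1), an edge of $\ell_\infty$ length less than $\gamma\ell_Q$ contributes $O(\gamma)$ to the expectation for $Q$, and each edge touches $O(1)$ pieces. By thinness, only $O(\lambda\gamma^{-d})$ longer edges touch $X_Q$.

Call an edge $pq$ *cut* if $P(p)\ne P(q)$. The number of cut edges is at most
$$O(\gamma m)+O(m/r)\cdot O(\lambda\gamma^{-d})\le m/10,$$
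where we choose $\gamma$ first and then $C$.

*Reducing the graph.* Run the usual procedure inside each part $P^{-1}(Q)$, in $O(m\log\lambda)$ total time. Shift the intervals by the amounts pushed. What remains in each part is a forest.

Call the endpoints of cut edges *terminals*. Repeatedly prune nonterminal leaves, whose edges lie on no remaining cycle. Then replace each maximal path whose interior vertices are nonterminals of degree two by a single edge. After aligning directions, its price is the sum of the prices on the path and its interval is the intersection of their intervals.

Let $G'$ consist of the reduced forests and the cut edges. It satisfies (P). There are at most $m/5$ terminals, so the reduced forests have at most $2m/5$ edges, and $G'$ has at most $m/2$ edges.

The graph $G'$ is $O(\lambda)$-thin. The cut edges form a subgraph of $G$. The forest of part $Q$ has $O(r)=O(\lambda)$ edges, each with both endpoints in $X_Q$ and with $\ell_\infty$ length at most $5\ell_Q$. By Lemma 2.1(2), applied to $5^d$ subcubes, a cube of side $s$ meets $O(1)$ pieces with $\ell_Q\ge s/5$.

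*Recursion.* Solve the problem on $G'$, and push the amount assigned to each contracted edge along its path. If a contracted edge is exhausted, so is some edge of its path. A cycle of unexhausted edges in $G$ would therefore give one in $G'$. So the unexhausted edges of $G$ form a forest.

At depth $j$, the graph has at most $m/2^j$ edges and is $2^{O(j)}\lambda$-thin. The total time is $\sum_jO(m2^{-j}(j+\log\lambda))=O(m\log\lambda)$, and the sizes of the Z-sorts sum to $O(m)$. ∎

### B.3 Retrieving the Plan from a Forest

Lemmas B.1 and B.2 give a flow on a forest with $O(n)$ vertices that routes $x$ and costs at most $(1+\delta)w(f)$. The added vertices have mass zero.

Root each tree and process it from the leaves upward. Each vertex passes to its parent a linked list of input points with residual masses, all of one sign. At a vertex $v$, concatenate the positive lists received from its children, and likewise the negative lists. If $x(v)\ne0$, add $v$ to the appropriate list. While both lists are nonempty, transport as much as possible between their first points, and remove each point whose residual mass becomes zero. Pass the surviving list upward.

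Every transport step removes an input point. So the plan has at most $n$ arcs and is found in $O(n)$ time. If $x$ is integral, all the amounts are integers.

The mass passed along a tree edge is the absolute value of the total mass below it, which equals the flow on that edge. By the triangle inequality, the plan costs no more than the forest flow. This proves Lemma 3.1. ∎

## C Missing Details of Section 4

*Proof of Lemma 4.1.* We may assume that $n$ exceeds a large constant. Start with $x'=x$ and repeat the following steps.

1. Choose a uniformly random point of the support of $x'$. By a scan, find the $\ell_\infty$ distance $s$ to its nearest neighbor in the support. The point has nonzero integral mass, so $\mathcal W(x')\ge s$.
2. If every $n^4s$-cluster has total mass zero, stop. By (C), $s\le\mathcal W(x')=O(n^6s)$.
3. Otherwise $\mathcal W(x')\ge n^4s$, again by (C). Move all the mass of each $s$-cluster to one of its points, and discard points of mass zero.

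Step 3 moves at most $2n$ units of mass a distance $O(ns)$ each. It therefore changes $\mathcal W(x')$ by a factor of $1\pm O(n^{-2})$, and $x'$ stays nonzero. It also shrinks the support, so it is executed at most $2n$ times. Hence $\mathcal W(x')$ stays within a factor two of $\mathcal W(x)$. On stopping, we may take $L=s/2$ and $U=O(n^6s)$. These bounds hold for every outcome of the random choices.

Each iteration takes expected time linear in the size of the current support. With probability at least $1/2$, at least half of the support points have a neighbor within distance $s$. All such points lie in $s$-clusters of size at least two, so Step 3 then removes at least a quarter of the support. The expected sizes of the supports decrease geometrically, and the expected total time is $O(n)$. ∎
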